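\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Central Limit Theorems for Steele's Statistic\\ with Non-Uniform Letters at All Sublinear Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_{n,k}$ be Steele's count of the common subsequences of length $k$ of two independent random words of length $n$. Suppose that the letters are i.i.d.\ with a fixed non-uniform law on a finite alphabet. We prove that $\log T_{n,k}$ is asymptotically normal for every $k=o(n)$, with an explicit variance of order $k^2/n$. The count itself, standardized by its mean and variance, is asymptotically normal if and only if $k=o(\sqrt n)$. For $k=o(n)$ we also find the logarithmic asymptotics of its normalized moments. The estimates come with error bounds, and they extend to growing alphabets with comparable letter probabilities under an explicit growth condition.
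\end{abstract}

\section{Introduction}

Two words are often compared through the length $LC_n$ of their longest common subsequences. For independent words $X_1\cdots X_n$ and $Y_1\cdots Y_n$ with i.i.d.\ letters, Chv\'atal and Sankoff \cite{CS} proved that $\E LC_n/n$ converges. The fluctuations have been much harder to reach. Lember and Matzinger \cite{LM} obtained a variance of order $n$ for strongly biased binary letters, and Houdr\'e and I\c{s}lak \cite{HI} derived a central limit theorem from a lower bound on the variance.

One may count coincidences instead of maximizing their length. The statistic $D_2$ counts the common blocks of consecutive letters of a given length. Lippert, Huang and Waterman \cite{LHW} found that uniform letters are exceptional for $D_2$, because they can give non-normal limits. For other letter laws and short blocks, $D_2$ is asymptotically normal and is governed by the compositions of the two separate words.

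Steele \cite{St} proposed counting common subsequences. His statistic is $T_n=\sum_{k=1}^nT_{n,k}$, where
\[
T_{n,k}=\sum_{1\le i_1<\dots<i_k\le n}\ \sum_{1\le j_1<\dots<j_k\le n}\one(X_{i_1}=Y_{j_1},\dots,X_{i_k}=Y_{j_k}).
\]
I\c{s}lak and \"Ozdemir \cite{IO} bounded the second moment of $T_{n,k}$ and stated a central limit theorem, both for fixed $k$ and uniform letters. They left open the order of the variance and the case of growing $k$. Their hypothesis on the letters has to be changed. For uniform letters $\pm1$,
\[
T_{n,1}-\frac{n^2}{2}=\frac12\Big(\sum_iX_i\Big)\Big(\sum_jY_j\Big),
\]
so the limit is a product of two independent normal variables, as in \cite{LHW}. The theorem on $U$-statistics used in \cite{IO} needs a nonzero first projection, and this projection vanishes for uniform letters.

We show that the central limit theorem holds for every other law on a finite alphabet, and we take it from fixed $k$ to all sublinear $k$. Let the letter probabilities $p_\alpha>0$ be fixed and not all equal, and put $\tau^2=\sum_\alpha p_\alpha^3/(\sum_\alpha p_\alpha^2)^2-1$. Then $F=\log\max(T_{n,k},1)$ satisfies
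\[
\frac{F-\E F}{\tau k\sqrt{2/n}}\longrightarrow_d\mathcal G\qquad\text{whenever }k=o(n).
\]
The form of the theorem stated in \cite{IO}, without the logarithm, holds exactly when $k=o(\sqrt n)$. Our error bounds allow the alphabet to grow and the law to approach the uniform one. They also give $\Var F$ of order $n$ when $k/n$ is a small constant. We do not obtain a limit law for $k$ proportional to $n$, for $\log T_n$, or for exactly uniform letters.

The closest earlier work concerns the number of occurrences of one pattern as a subsequence of one random word. Flajolet, Szpankowski and Vall\'ee \cite{FSV} proved normality for a fixed pattern. Even-Zohar, Lakrec and Tessler \cite{ELT} analyzed the degenerate linear combinations of such counts. Janson and Szpankowski \cite{JS} proved normality for patterns of length $o(n^{1/3})$, and of length $o(\sqrt n)$ when the letter frequencies of the pattern stay away from those of the text. They proved log-normality at greater lengths for a pattern made of one repeated letter, and conjectured this dichotomy more widely. Our theorems establish the same dichotomy for Steele's statistic. For a random binary pattern of linear length, Jeong and Pernice \cite{JP} showed that the typical count is exponentially smaller than its mean.

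When $k\gg\sqrt n$, the moments of $T_{n,k}$ come from rare words, so we approximate its logarithm directly by a sum of independent variables. The effect of deleting a letter is determined by the probability that a uniformly chosen common subsequence uses that letter. We estimate these probabilities by comparing the set of used positions, in relative entropy, with a weighted random sample.

Throughout, $[n]=\{1,\dots,n\}$, the arrow $\to_d$ means convergence in distribution, and $\mathcal G$ is a standard normal variable. We write $d_K$ and $d_W$ for the Kolmogorov and $L^1$-Wasserstein distances, and $D(Q\|P)$ for relative entropy. For a word $x$ and a set of positions $I$, the corresponding subsequence is $x_I$.

Section \ref{sec:mom} treats the moments and Section \ref{sec:clt} the limit theorems. Both rest on one estimate, Lemma \ref{key}, which is proved in Section \ref{sec:del}. A counting lemma needed there is proved in Section \ref{sec:ratio}.

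\section{Moments of $T_{n,k}$}\label{sec:mom}

From now on $1\le k\le n$, and the $2n$ letters are i.i.d.\ with a law $p$ on $[a]$, $a\ge2$, such that
\begin{equation}\label{B}
B^{-1}\le a\,p_\alpha\le B\qquad(\alpha\in[a]).
\end{equation}
Every fixed law with positive probabilities satisfies \eqref{B} for some $B\geq 1$. Put
\[
q=\sum_\alpha p_\alpha^2,\qquad u(\alpha)=\frac{p_\alpha}{q},\qquad \tau^2=\Var u(X_1).
\]
Then $\E u(X_1)=1$ and $B^{-2}\le u\le B$, and $\tau=0$ exactly when $p$ is uniform. We abbreviate $T=T_{n,k}$, so that $\E T=\binom nk^2q^k$, and set
\[
\rho=\frac kn,\qquad \kappa=\frac{k^2}{n},\qquad \eps=\frac{ak}{n}\log\frac{en}{k},
\]
\[
F=\log\max(T,1),\qquad L=\rho\sum_{i=1}^n\big(u(X_i)+u(Y_i)-2\big).
\]
For a fixed alphabet, $\eps\to0$ if and only if $k=o(n)$.

\begin{theorem}\label{thm:mom}
For all $B\ge1$ and $\Lambda\ge2$ there are $\eps_0,C>0$ such that, if \eqref{B} holds, $\eps\le\eps_0$ and $0<\lambda\le\Lambda$, then
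\[
\Big|\log\frac{\E T^\lambda}{(\E T)^\lambda}-\lambda(\lambda-1)\tau^2\kappa\Big|
+\big|\E F-\log\E T+\tau^2\kappa\big|\le C(\tau\sqrt\eps+\eps)\,\kappa .
\]
In particular, for a fixed non-uniform law and $k=o(n)$,
\[
\Var T_{n,k}=\binom nk^4q^{2k}\Big(e^{(2\tau^2+o(1))k^2/n}-1\Big).
\]
\end{theorem}

Below, the constants $c,C$ and those in $O(\cdot)$ depend only on $B$ and $\Lambda$, and $\eps_0$ is decreased whenever necessary.

We use three standard inequalities from \cite{BLM}. Let $P$ be a product measure, let $G$ be a function, and let $G_i$ be any function that does not depend on the $i$th coordinate. The Efron--Stein inequality states that
\begin{equation}\label{ES}
\Var_PG\le\sum_i\E_P(G-G_i)^2 .
\end{equation}
If $dQ\propto e^G\,dP$, the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that $D(Q\|P)\le\sum_i\E_Q\phi(G_i-G)$, where $\phi(t)=e^t-t-1$. Since $\phi(t)\le t^2$ for $t\le1$,
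\begin{equation}\label{LS}
D(Q\|P)\le\sum_i\E_Q(G-G_i)^2\qquad\text{if }G_i-G\le1\text{ for all }i.
\end{equation}
Finally, for any probability measures $P,Q$ and any function $g$,
\begin{equation}\label{DV}
\E_Q\,g\le D(Q\|P)+\log\E_Pe^g .
\end{equation}

Write $(Z_1,\dots,Z_{2n})=(X_1,\dots,X_n,Y_1,\dots,Y_n)$. Let $F_i$ be defined like $F$, but counting only the common subsequences that do not use the letter $Z_i$. Then $F_i$ does not depend on $Z_i$. Put
\[
\Delta_i=F-F_i\ge0,\qquad V=\sum_{i=1}^{2n}\big(\Delta_i-\rho\,u(Z_i)\big)^2 .
\]
Let $\psi(\lambda)=\log\E e^{\lambda F}$ and $dQ_\lambda=e^{\lambda F-\psi(\lambda)}\,d\Pp$. As in Herbst's argument \cite{BLM},
\begin{equation}\label{Herbst}
D(Q_\lambda\|\Pp)=\lambda\psi'(\lambda)-\psi(\lambda),\qquad
\frac{\psi(\lambda)}{\lambda}=\E F+\int_0^\lambda\frac{D(Q_t\|\Pp)}{t^2}\,dt .
\end{equation}

\begin{lemma}\label{key}
If \eqref{B} holds and $\eps\le\eps_0$, then $\Pp(T=0)\le n^{-6}$ and $\E_{Q_\lambda}V\le C\eps\kappa$ for $0\le\lambda\le\Lambda$.
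\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
Let $\chi(t)=\log\E e^{tL}$ and $dP_t=e^{tL-\chi(t)}\,d\Pp$. The measure $P_t$ is a product measure. For $|t|\le2\Lambda$, its one-letter marginals have density $1+O(\rho)$ with respect to $p$. Hence
\[
\chi''(t)=\Var_{P_t}L=2\tau^2\kappa(1+O(\rho)),\qquad
D(P_\lambda\|\Pp)=\int_0^\lambda t\chi''(t)\,dt=\lambda^2\tau^2\kappa(1+O(\rho)).
\]
Apply \eqref{LS} under $P_\lambda$, with $G=\lambda(F-L)$ and $G_i=\lambda(F_i-L+\rho u(Z_i))$. Here $G_i-G\le\Lambda B\rho\le1$, so Lemma \ref{key} gives
\[
D(Q_\lambda\|P_\lambda)\le\lambda^2\,\E_{Q_\lambda}V\le C\lambda^2\eps\kappa .
\]
By \eqref{DV}, for $|t|\le\lambda$,
\[
t\big(\E_{Q_\lambda}L-\chi'(\lambda)\big)\le D(Q_\lambda\|P_\lambda)+\chi(\lambda+t)-\chi(\lambda)-t\chi'(\lambda)
\le C\lambda^2\eps\kappa+Ct^2\tau^2\kappa .
\]
Put $\eta=\tau\sqrt\eps+\eps$. The choices $t=\pm\lambda\sqrt\eps/(\tau+\sqrt\eps)$ give $|\E_{Q_\lambda}L-\chi'(\lambda)|\le C\lambda\eta\kappa$. Therefore
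\[
D(Q_\lambda\|\Pp)=D(Q_\lambda\|P_\lambda)+D(P_\lambda\|\Pp)+\lambda\big(\E_{Q_\lambda}L-\chi'(\lambda)\big)
=\lambda^2\kappa\big(\tau^2+O(\eta)\big),
\]
and \eqref{Herbst} yields $\psi(\lambda)=\lambda\E F+\lambda^2\kappa(\tau^2+O(\eta))$.

Since $e^{\psi(\lambda)}=\E T^\lambda+\Pp(T=0)\ge1$, we have $\log\E T^\lambda=\psi(\lambda)+O(n^{-6})$. This error is $O(\eta\kappa)$, because $\eps\kappa\ge n^{-2}$. Using the resulting formula at $\lambda$ and at $1$ proves the theorem.
\end{proof}

\section{Central limit theorems for $T_{n,k}$}\label{sec:clt}

Put $\sigma^2=\Var L=2\tau^2k^2/n$. The following is our main result.

\begin{theorem}\label{thm:main}
For every $B\ge1$ there are $\eps_0,C>0$ such that, if \eqref{B} holds and $\eps\le\eps_0$, then
\begin{equation}\label{lin}
\Var(F-L)\le C\eps\,\frac{k^2}{n}.
\end{equation}
If moreover $\tau>0$, then
\[
\Big|\frac{\sqrt{\Var F}}{\sigma}-1\Big|+d_W\Big(\frac{F-\E F}{\sigma},\mathcal G\Big)\le C\Big(\frac{\eps}{\tau^2}\Big)^{1/2},
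\qquad
d_K\Big(\frac{F-\E F}{\sigma},\mathcal G\Big)\le C\Big(\frac{\eps}{\tau^2}\Big)^{1/3}.
\]
In particular, for a fixed non-uniform law and every $k=o(n)$, we have $\Var F\sim\sigma^2$ and $(F-\E F)/\sigma\to_d\mathcal G$.
\end{theorem}

\begin{proof}
Apply \eqref{ES} with $G=F-L$ and $G_i=F_i-L+\rho u(Z_i)$. This gives $\Var(F-L)\le\E V$, and \eqref{lin} follows from Lemma \ref{key} with $\lambda=0$. Thus $(F-\E F)/\sigma$ differs from $L/\sigma$ by at most $C\sqrt\eps/\tau$ in mean square norm.

The variable $L/\sigma$ is a sum of $2n$ independent centered terms with total variance one. Since $\E|u(X_1)-1|^3\le B\tau^2$, their third absolute moments add up to at most $C/(\tau\sqrt n)\le C\sqrt\eps/\tau$. By the Berry--Esseen theorem and its Wasserstein version \cite{CGS}, both distances from $L/\sigma$ to $\mathcal G$ are at most a constant times this sum. The bounds on $\Var F$ and $d_W$ follow from the triangle inequality.

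By Chebyshev's inequality, the Kolmogorov distance is at most $C\sqrt\eps/\tau+t+C\eps/(\tau t)^2$ for every $t>0$. We may assume $\eps\le\tau^2$, and we take $t=(\eps/\tau^2)^{1/3}$.
\end{proof}

We now return to the count itself.

\begin{theorem}\label{thm:count}
Let $k$, $a$ and $p$ depend on $n$. Suppose that \eqref{B} holds with a fixed $B$, that $\tau>0$, and that $\eps/\tau^2\to0$.
\begin{itemize}
\item[(i)] If $\sigma\to0$, then $\Var T_{n,k}\sim\sigma^2(\E T_{n,k})^2$ and
\begin{equation}\label{CLT}
\frac{T_{n,k}-\E T_{n,k}}{\sqrt{\Var T_{n,k}}}\longrightarrow_d\mathcal G .
\end{equation}
\item[(ii)] If $\sigma\to\sigma_0\in(0,\infty)$, then $T_{n,k}/\E T_{n,k}\to_d\exp(\sigma_0\mathcal G-\sigma_0^2/2)$.
\end{itemize}
For a fixed non-uniform law and an arbitrary sequence $1\le k\le n$, the convergence \eqref{CLT} holds if and only if $k=o(\sqrt n)$.
\end{theorem}

\begin{proof}
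Since $\tau\le B$, we have $\eps\to0$. By Theorems \ref{thm:mom} and \ref{thm:main}, on the event $T\ge1$, whose probability tends to one,
\[
\frac{T}{\E T}=\exp\Big(\sigma\xi_n-\big(\tfrac12+o(1)\big)\sigma^2\Big),\qquad \xi_n=\frac{F-\E F}{\sigma}\longrightarrow_d\mathcal G .
\]
Also $\Var T/(\E T)^2=e^{(1+o(1))\sigma^2}-1$. This proves (ii), and (i) follows by expanding the exponentials.

For a fixed non-uniform law, (i) applies when $k=o(\sqrt n)$. For the converse, let $e_k$ be the $k$th elementary symmetric polynomial in $u(X_1),\dots,u(X_n)$. If $I,I'$ are independent uniform $k$-subsets of $[n]$, then
\begin{equation}\label{ek}
\E[T\mid X]=\binom nkq^ke_k,\qquad \E e_k^2=\binom nk^2\,\E(1+\tau^2)^{|I\cap I'|}.
\end{equation}
Since $\E|I\cap I'|=\kappa$, Jensen's inequality gives $\E T^2/(\E T)^2\ge(1+\tau^2)^\kappa$ for every $k$. The left side of \eqref{CLT} is at least $-\E T/\sqrt{\Var T}$. A normal limit therefore forces $\Var T/(\E T)^2\to0$, and so $\kappa\to0$.
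\end{proof}

\begin{remark}
(i) Fix a non-uniform law. If $k/n$ tends to a sufficiently small positive constant, Theorem \ref{thm:main} shows that $\Var F$ has order $n$. If $k=o((n^2/\log n)^{1/3})$, then $\eps\kappa\to0$, and by Theorem \ref{thm:mom} the centering $\E F$ may be replaced by $\log\E T-\sigma^2/2$.

(ii) For $k=1$, a direct computation gives $\Var(T/\E T-L)=(q^{-1}-1-2\tau^2)/n^2$, which has order $a/n^2$ under \eqref{B}. So $L$ dominates exactly when $a/n=o(\tau^2)$. At $k=1$, our condition $\eps=o(\tau^2)$ loses only a logarithm.

(iii) For uniform letters $L=0$, and \eqref{lin} reads $\Var F\le Cak^3n^{-2}\log(en/k)$ for $\eps\le\eps_0$.
\end{remark}

\section{The effect of deleting a letter}\label{sec:del}

An \emph{alignment} of size $r$ is a pair $(I,J)$ of $r$-subsets of $[n]$ with $X_I=Y_J$. For $i\in[n]$, let $T_r^{(i)}$ be the number of alignments of size $r$ with $i\notin I$. In particular $T_0^{(i)}=1$.

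Let $\delta\in(0,1/14)$ be a constant depending only on $B$, which is chosen in Section \ref{sec:ratio}. Put
\[
\ell=\lceil\delta/\rho\rceil,\qquad h=\lceil4B\ell/a\rceil .
\]
Note that $\ell/a\ge(\delta/\eps)\log(e/\rho)$ and $a\le1/\rho$. So, when $\eps_0$ is small enough,
\begin{equation}\label{ell}
\ell\le2\delta/\rho,\qquad h\le5B\ell/a,\qquad a\,e^{-\ell/(16Ba)}\le\rho^2 .
\end{equation}

Split $[n]$ into consecutive \emph{blocks} with lengths between $\ell$ and $2\ell$. In a word $x$, call a block \emph{poor} if some letter occurs in it fewer than $\ell/(2Ba)$ times. Call a position \emph{surplus} if its letter occurs at least $h$ times earlier in the same block. Let $U(x)$ be the total length of the poor blocks and $W(x)$ the number of surplus positions. The word is \emph{regular} if $U(x)\le\delta n$ and $W(x)\le n/a$. Let $\mathcal R$ be the event that $X$ and $Y$ are both regular.

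\begin{lemma}\label{ratio}
There is a constant $C_0$ such that, with $z=C_0a\rho^2$, on $\mathcal R$ we have $T_k^{(i)}\ge1$ and $T_{k-1}^{(i)}\le z\,T_k^{(i)}$ for all $i\in[n]$.
\end{lemma}

This is proved in Section \ref{sec:ratio}. Every estimate below also holds with $X$ and $Y$ exchanged.

\begin{proof}[Proof of Lemma \ref{key}]
\emph{Step 1: irregular words are rare.} By the Chernoff bound, a block is poor with probability at most $ae^{-\ell/(8Ba)}$. Hence, by \eqref{ell},
\begin{equation}\label{U}
\E e^{U(X)/(32Ba)}\le\big(1+ae^{-\ell/(16Ba)}\big)^n\le e^\kappa .
\end{equation}
Let $n_\alpha$ be the number of occurrences of $\alpha$ in a given block. For $A\subseteq[a]$, the sum $\sum_{\alpha\in A}n_\alpha$ is binomial with mean at most $2B\ell|A|/a$. Since $2(\sqrt e-1)-2<-1/2$,
\[
\E\exp\Big(\frac12\sum_\alpha(n_\alpha-h)_+\Big)\le\sum_{A\subseteq[a]}\E\exp\Big(\frac12\sum_{\alpha\in A}(n_\alpha-h)\Big)
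\le\big(1+e^{-\ell/(2a)}\big)^a\le e^{\rho^2}.
\]
Multiplying over the blocks gives
\begin{equation}\label{W}
\E e^{W(X)/2}\le e^\kappa .
\end{equation}
By \eqref{U} and \eqref{W}, $\Pp(\mathcal R^c)\le4\exp(\kappa-\delta n/(32Ba))$.

Put $F^*=2k\log(e/\rho)=2\eps n/a$. Then $0\le F\le F^*$, $\kappa\le F^*$ and $2\log(en)\le F^*\le2n$. For small $\eps_0$ and $0\le\lambda\le\Lambda$ it follows that
\begin{equation}\label{rare}
Q_\lambda(\mathcal R^c)\le e^{\Lambda F^*}\Pp(\mathcal R^c)\le4e^{-3F^*}\le n^{-6}.
\end{equation}
With Lemma \ref{ratio}, this gives $\Pp(T=0)\le n^{-6}$. Both $V$ and $\sum_i\Delta_i^2$ are always at most $Cn^3$. So $\mathcal R^c$ contributes at most $Cn^{-3}\le C\eps\kappa$ to their expectations under $Q_\lambda$.

\medskip\noindent
\emph{Step 2: a first bound on the $\Delta_i$.} Fix a regular pair of words. Let $(I,J)$ be a uniformly chosen alignment of size $k$, and write $\langle\cdot\rangle$ for expectation over this choice. For $i\in[n]$ put
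\[
m_i=\langle\one(i\in I)\rangle=1-\frac{T_k^{(i)}}{T},\qquad b_i=\frac{m_i}{1-m_i}.
\]
Then $\Delta_i=\log(1+b_i)$. The inequalities $b/(1+b)\le\log(1+b)\le b/\sqrt{1+b}$ give
\begin{equation}\label{elem}
0\le\Delta_i-m_i\le m_ib_i,\qquad \Delta_i^2\le m_ib_i .
\end{equation}

List $I$ and $J$ in increasing order, with $J_0=0$ and $J_{k+1}=n+1$. For $s\in[k]$, let $N_s$ be the number of positions in the open interval $(J_{s-1},J_{s+1})$ at which $Y$ has the letter $Y_{J_s}$. Set $N(i)=N_s$ if $i=I_s$, and $N(i)=0$ if $i\notin I$.

Removing the matched pair that contains $i$ maps the alignments with $i\in I$ to alignments of size $k-1$ that avoid $i$. The fiber through $(I,J)$ has exactly $N(i)$ elements. By Lemma \ref{ratio}, with the quotient read as zero when $i\notin I$,
\[
\Big\langle\frac{\one(i\in I)}{N(i)}\Big\rangle\le\frac{T_{k-1}^{(i)}}{T}\le z(1-m_i).
\]
So the event $\{i\in I,\ N(i)\le b_i/(2z)\}$ has probability at most $m_i/2$, and
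\[
\big\langle N(i)\,\one\big(N(i)>b_i/(2z)\big)\big\rangle\ge\frac{m_ib_i}{4z}\ge\frac{\Delta_i^2}{4z}.
\]
Summing over $i$, we obtain for every $R\ge0$
\begin{equation}\label{tail}
\sum_{i\le n:\ b_i\ge2zR}\Delta_i^2\le4z\,\Big\langle\sum_{s=1}^kN_s\one(N_s>R)\Big\rangle .
\end{equation}

Let $g_s=J_{s+1}-J_{s-1}$, and let $W_s$ be the number of surplus positions of $Y$ in $(J_{s-1},J_{s+1})$. This interval meets at most $g_s/\ell+2$ blocks, and every position lies in at most two such intervals. Thus
\begin{equation}\label{Ns}
N_s\le\frac{5B}{a}(g_s+2\ell)+W_s,\qquad\sum_sg_s\le2(n+1),\qquad\sum_sW_s\le2W(Y).
\end{equation}
In particular $\sum_sN_s\le Cn/a$. Taking $R=0$ in \eqref{tail}, and using symmetry, we get
\begin{equation}\label{crude}
\sum_{i=1}^{2n}\Delta_i^2\le C\kappa\qquad\text{on }\mathcal R .
\end{equation}
Now apply \eqref{LS} with $G=\lambda F$ and $G_i=\lambda F_i$. By \eqref{rare}, \eqref{crude} and \eqref{Herbst},
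\begin{equation}\label{DQ}
D(Q_\lambda\|\Pp)\le C\lambda^2\kappa\quad(0\le\lambda\le\Lambda),\qquad \psi(1)-\E F\le C\kappa .
\end{equation}

\medskip\noindent
\emph{Step 3: a weighted sample.} Write $u_i=u(X_i)$ and $\bar u=n^{-1}\sum_{i\le n} u_i$. Define a law on the $k$-subsets of $[n]$ by
\[
\nu_X(I)=\frac1{e_k}\prod_{i\in I}u_i ,
\]
and let $\nu_i$ be the probability of $i\in I$ under $\nu_X$.

Let $e_r^{(i)}$ be the $r$th elementary symmetric polynomial with $u_i$ omitted. Adding one element to each $(k-1)$-subset gives $ke_k^{(i)}=e_{k-1}^{(i)}(n\bar u-O(k))$. Since $\nu_i/(1-\nu_i)=u_ie_{k-1}^{(i)}/e_k^{(i)}$, it follows that
\begin{equation}\label{nu}
\nu_i=(1+O(\rho))\,\rho u_i/\bar u,\qquad 2c_0\rho\le\nu_i\le C\rho
\end{equation}
for a constant $c_0\in(0,1)$.

By the theorem of Marcus and Lopes \cite{ML}, the $k$th root of the $k$th elementary symmetric polynomial is concave on $[0,\infty)^n$. It therefore lies below its tangent plane at $(u_1,\dots,u_n)$, which gives
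\begin{equation}\label{MLi}
\sum_I\nu_X(I)\prod_{i\in I}t_i\le\Big(\frac1k\sum_{i\le n}\nu_it_i\Big)^k\qquad(t_1,\dots,t_n\ge0).
\end{equation}
The same argument applies to equal weights. So for independent uniform $k$-subsets $J,J'$ of $[n]$ and $t\ge1$,
\begin{equation}\label{hyp}
\E\,t^{|J\cap J'|}\le(1+(t-1)\rho)^k\le e^{(t-1)\kappa}.
\end{equation}

\medskip\noindent
\emph{Step 4: the used positions are close to the weighted sample.} Let $\occ(w,y)$ be the number of occurrences of $w$ as a subsequence of $y$. When $T\ge1$, the first set of a uniform alignment has the law $\mu_X(I)=\occ(X_I,Y)/T$. Put $H_X=D(\mu_X\|\nu_X)$, and put $H_X=0$ when $T=0$. Define $H_Y$ in the same way from the second set. We claim that
\begin{equation}\label{H}
\E_{Q_\lambda}H_X\le Ca\kappa .
\end{equation}

Let $S=\sum_I\occ(X_I,Y)^2/\nu_X(I)$. By Jensen's inequality, $H_X\le\log\max(S,1)-2F$. For a word $w$ of length $k$, write $p(w)=\prod_sp_{w_s}$. By \eqref{B},
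\[
\Pp(Y_J=w,\ Y_{J'}=w)\le p(w)^2(Ba)^{|J\cap J'|}.
\]
So \eqref{hyp} gives $\E\occ(w,Y)^2\le\binom nk^2p(w)^2e^{Ba\kappa}$. Since $p(X_I)=q^ke_k\,\nu_X(I)$, we deduce from \eqref{ek} and \eqref{hyp} that
\[
\E S\le e^{Ba\kappa}\binom nk^2q^{2k}\,\E e_k^2\le e^{(Ba+\tau^2)\kappa}(\E T)^2 .
\]
When $T\ge1$ we have $S\ge1$. Also $\Pp(T=0)\le\kappa$ and $e^{\psi(1)}\ge\max(\E T,1)$. Hence
\[
\log\E\max(S,1)\le2\psi(1)+Ca\kappa .
\]
By convexity, $\E_{Q_\lambda}F=\psi'(\lambda)\ge\E F$. Now \eqref{DV} gives
\[
\E_{Q_\lambda}H_X\le D(Q_\lambda\|\Pp)+Ca\kappa+2\big(\psi(1)-\E F\big),
\]
and \eqref{H} follows from \eqref{DQ}.

\medskip\noindent
\emph{Step 5: positions with large $b_i$.} Fix a regular pair again, and put
\[
\ell_1=\Big\lceil\frac{2\log(e/\rho)}{c_0\rho}\Big\rceil\ge\ell,\qquad R=\frac{100B\ell_1}{a}.
\]
Call the intervals $((t-1)\ell_1,t\ell_1]$, for integers $1\le t\le n/\ell_1$, \emph{cells}. There may be none. Let $\mathcal E$ be the number of cells that $J$ misses.

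If $g_s<8\ell_1$ and $N_s>R$, then \eqref{Ns} gives $N_s\le2W_s$. If $g_s\ge8\ell_1$, then $N_s\le10Bg_s/a+W_s$. In the second case $(J_{s-1},J_{s+1})$ contains at least $g_s/\ell_1-3\ge g_s/(2\ell_1)$ cells that $J$ misses. Consequently
\begin{equation}\label{cells}
\sum_sN_s\one(N_s>R)\le\frac{40B\ell_1}{a}\,\mathcal E+4W(Y).
\end{equation}

Apply \eqref{MLi} to $\nu_Y$, with $t_j=\one(j\notin A)$. By \eqref{nu}, a sample from $\nu_Y$ misses a given set $A$ with probability at most $e^{-2c_0\rho|A|}$. Summing over all families of cells gives
\[
\E_{\nu_Y}e^{c_0\rho\ell_1\mathcal E}\le\big(1+e^{-c_0\rho\ell_1}\big)^n\le e^\kappa .
\]
By \eqref{DV}, therefore, $c_0\rho\ell_1\langle\mathcal E\rangle\le H_Y+\kappa$.

Let $\theta=C_1\rho\log(e/\rho)=C_1\eps/a$, with the constant $C_1$ so large that $\theta$ exceeds $2zR$, $2B\rho$ and every $\nu_i$. We may assume $\theta\le1$. If $b_i\ge\theta$, then $\Delta_i\ge\theta/2\ge\rho u_i$. So \eqref{tail} and \eqref{cells} give
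\begin{equation}\label{large}
\sum_{i\le n:\ b_i\ge\theta}(\Delta_i-\rho u_i)^2\le C\rho(H_Y+\kappa)+Ca\rho^2W(Y).
\end{equation}

\medskip\noindent
\emph{Step 6: the other positions.} Take $t_i=m_i/\nu_i$ in \eqref{MLi}. The right side equals one because $\sum_im_i=k$, so \eqref{DV} gives
\[
\sum_{i\le n}m_i\log\frac{m_i}{\nu_i}\le H_X .
\]
This passage from concavity to a bound on marginals is the entropic independence argument of Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}.

By Taylor's theorem, $m\log(m/\nu)-m+\nu\ge(m-\nu)^2/(2\max(m,\nu))$. Since $\sum_i\nu_i=k$ as well,
\[
\sum_{i\le n:\ b_i<\theta}(m_i-\nu_i)^2\le2\theta H_X .
\]
By \eqref{elem}, \eqref{crude} and \eqref{nu},
\[
\sum_{i\le n:\ b_i<\theta}(\Delta_i-m_i)^2\le\theta^2\sum_{i\le n}\Delta_i^2\le C\theta^2\kappa,\qquad
\sum_{i\le n}(\nu_i-\rho u_i)^2\le C\kappa\big(\rho^2+(\bar u-1)^2\big).
\]
Together with \eqref{large}, these bounds show that on $\mathcal R$
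\begin{equation}\label{final}
\sum_{i\le n}(\Delta_i-\rho u_i)^2\le C\Big(\theta(H_X+H_Y+\kappa)+a\rho^2W(Y)+\kappa(\bar u-1)^2\Big).
\end{equation}

It remains to take expectations under $Q_\lambda$. By \eqref{H} and its counterpart for $Y$, the first term contributes at most $C\theta a\kappa\le C\eps\kappa$. By \eqref{DV}, \eqref{W} and \eqref{DQ}, we have $\E_{Q_\lambda}W(Y)\le C\kappa$. Hoeffding's inequality gives $\E e^{cn(\bar u-1)^2}\le2$, so in the same way
\[
\E_{Q_\lambda}(\bar u-1)^2\le C(1+\kappa)/n\le C\rho .
\]
Thus the right side of \eqref{final} has expectation at most $C\eps\kappa$. Adding the corresponding bound for $Y$ and the contribution of $\mathcal R^c$ completes the proof.
\end{proof}

\section{Comparison of consecutive lengths}\label{sec:ratio}

We show that, for regular words, at least half of the alignments of size $k-1$ can be extended in many ways.

\begin{proof}[Proof of Lemma \ref{ratio}]
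Fix a regular pair and a position $i$ of $X$. Call a block of either word \emph{good} if it is not poor and, in the case of $X$, does not contain $i$. In each word the other blocks have total length at most $\delta n+2\ell\le5\delta n$. So each word has at least $n/(4\ell)\ge k$ good blocks. A good block of $X$ and a good block of $Y$ have at least $\ell^2/(4B^2a)$ pairs of positions with equal letters.

For $1\le r\le k$, cut each word into $r$ consecutive pieces with at least $n/(8\ell r)$ good blocks each. Choosing one matching pair from the good blocks of each pair of corresponding pieces gives
\begin{equation}\label{low}
T_r^{(i)}\ge\Big(\frac{c_1n^2}{ar^2}\Big)^r,\qquad c_1=\frac1{256B^2}.
\end{equation}
So $T_k^{(i)}$ is a positive integer, and the lemma holds for $k=1$. From now on let $r=k-1\ge1$.

We first bound $\occ(w,y)$ for a regular word $y$ and any word $w$ of length $r$. Let $M$ be the number of blocks, so that $r\le M\le n/\ell$. An occurrence that uses $t$ surplus positions is determined by the following choices:
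\begin{itemize}
\item the ranks of these positions in the occurrence, in at most $2^r$ ways;
\item the set of these positions, in at most $W(y)^t/t!$ ways;
\item the non-decreasing sequence of blocks of the other positions, in at most $(2M)^{r-t}/(r-t)!$ ways;
\item each of the other positions within its block, in at most $h$ ways, since its letter is known.
\end{itemize}
Summing over $t$ and using $W(y)+2Mh\le11Bn/a$, we obtain
\begin{equation}\label{occ}
\occ(w,y)\le\frac{2^r(W(y)+2Mh)^r}{r!}\le\Big(\frac{22eBn}{ar}\Big)^r .
\end{equation}

Next consider an $r$-set of positions in one of the two words. Call an element \emph{free} if a good block lies strictly between it and the next element, or after it if it is the last. Call the set \emph{crowded} if more than $r/4$ of its elements are not free.

Let $A$ be the set of positions whose block is not immediately followed by a good block. Then $|A|\le10\delta n+2\ell\le14\delta n$. An element that is not free either lies in $A$ or has a successor within distance $4\ell\le8\delta n/r$. A crowded set therefore has at least $t=\lceil r/8\rceil$ elements of one of these two kinds. The sets with $t$ elements of the first kind number at most
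\[
\binom{|A|}{t}\binom n{r-t}\le2^r(14\delta)^t\,\frac{n^r}{r!}.
\]
A set with $t$ elements of the second kind is determined by their ranks, their distances to their successors, and the other $r-t$ elements. These sets number at most
\[
2^r\Big(\frac{8\delta n}{r}\Big)^t\binom n{r-t}\le2^r(8\delta)^t\,\frac{n^r}{r!}.
\]
By \eqref{occ}, the number of alignments $(I,J)$ of size $r$ in which $I$ or $J$ is crowded is thus at most
\[
4\Big(44e^2B(14\delta)^{1/8}\,\frac{n^2}{ar^2}\Big)^r .
\]
We now define $\delta$ by $44e^2B(14\delta)^{1/8}=c_1/8$. By \eqref{low}, this number is at most $T_r^{(i)}/2$.

So at least $T_r^{(i)}/2$ alignments of size $r$ avoid $i$ and have neither set crowded. In each of them there are at least $r/2$ ranks $s$ at which both $I_s$ and $J_s$ are free. After each such rank we can insert any of at least $\ell^2/(4B^2a)$ matching pairs, and we obtain an alignment of size $k$ that avoids $i$. An alignment of size $k$ arises in at most $k$ ways. Since $r\ge k/2$ and $\ell\ge\delta/\rho$,
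\[
T_k^{(i)}\ge\frac1k\cdot\frac{T_r^{(i)}}{2}\cdot\frac r2\cdot\frac{\ell^2}{4B^2a}\ge\frac{\delta^2}{32B^2a\rho^2}\,T_{k-1}^{(i)}. \qedhere
\]
\end{proof}

\end{document}
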